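\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{\textbf{A}\!\!}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ps}{\theta_{PS}}
\newcommand{\hth}{\hat\theta}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\sdp}{\sigma_{\sf DP}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{Clipped SGD for Performative Prediction:\\
Exact Clipping Bias and Sharp Stability Thresholds}
\author{Claude}
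\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far projected clipped SGD (PCSGD) can stay from the performative stable solution of a strongly convex problem whose data react to the model. For gradients bounded by $G$ and clipping threshold $c$, Li, Yemini and Wai bounded the squared bias by $8(G-c)^2/(\mu-L\beta)^2$, where $\beta$ is the sensitivity of the data. We improve this theorem in two ways. First, under the same hypotheses we bound the bias by $\min\{(G-c)/(2(\mu-L\beta)),\,G/\mu\}$, and show that this is the exact worst case when $L\ge2\mu$. Second, we remove the gradient bound and let the variance grow as $\sigma_0^2+\sigma_1^2\|\nabla f\|^2$. With $\rho=L\beta/\mu<1$, the worst-case bias of the unconstrained algorithm is finite if and only if $\rho^2+\sigma_1^4\le1$, and in that case we determine it up to an absolute constant for every $c$. We also find the exact sensitivity above which the iterates can escape to infinity. Without a variance condition it is $\mu/(2L)$, half of the threshold for unclipped SGD.
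\end{abstract}

\section{Introduction}
A deployed model often changes the population from which its next training samples are drawn. \emph{Performative prediction} \citep{perdomo} describes this feedback by a distribution $\cD(\theta)$ that depends on the model $\theta$. Suppose that the risk is $\mu$-strongly convex, the loss is $L$-smooth and $\cD$ is $\beta$-sensitive. If $\beta<\mu/L$, there is a unique performative stable (PS) solution, and SGD finds it at rate $\mathcal O(1/t)$ \citep{mendler,dx}. Later developments are surveyed by \citet{survey}.

Private training clips each stochastic gradient \citep{abadi}, and clipping biases the update \citep{chen}. For a fixed distribution this bias has been studied closely. \citet{koloskova} showed that under variance $\sigma^2$ the attainable gradient norm has order $\min\{\sigma,\sigma^2/c\}$. \citet{khah} gave high-probability bounds at arbitrary clipping levels, and \citet{mukherjee} proved almost sure convergence when $c$ exceeds a uniform bound on the noise. For convex problems with variance $\sigma_0^2+\sigma_1^2\|\nabla f\|^2$, \citet[Theorem 5.4]{nekrasova} bound the best iterate at every clipping level, provided that $\sigma_1\le1/(2\sqrt{28})\approx0.09$.

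For decision-dependent data, the best result known to us is that of \citet{lyw}. Assuming that all gradients have norm at most $G$, they bound the asymptotic mean squared error of PCSGD by
\begin{equation}\label{eq:old}
8\max\{G-c,0\}^2/(\mu-L\beta)^2,
\end{equation}
and they exhibit a fixed point at squared distance $\Omega((\mu-L\beta)^{-2})$ from the PS solution. Two questions remain. The lower bound does not track $G$, so the true worst case is not identified. Also, a gradient bound together with strong convexity forces the domain to be bounded, so the theorem does not cover unconstrained training. We address both questions.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item Under the hypotheses of \citet{lyw}, we replace \eqref{eq:old} by the square of $\min\{\frac{G-c}{2(\mu-L\beta)},\frac G\mu\}$. A lower bound matches this value, constant included, whenever $L\ge2\mu$.
\item Without a gradient bound, we prove that for every $c>0$ the last iterate approaches a ball of explicit radius, at most $\sigma_0^2/(c(\mu-L\beta))$. This holds on any closed convex domain if $\sigma_1=0$, and on $\RR^d$ if $(L\beta/\mu)^2+\sigma_1^4\le1$. The radius is tight up to an absolute constant. If the last inequality fails, no uniform radius exists.
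\item We find the exact threshold on $L\beta/\mu$ for divergence. It decreases from $1$ to $1/2$ as $\sigma_1$ grows from $0$ to $1$, and the squared loss attains it.
\end{itemize}
Thus clipping can destabilize a problem on which SGD converges, and the fixed points of the algorithm need not reveal this. \S\ref{sec:setup} describes the problem, \S\ref{sec:main} states the results, and \S\ref{sec:batch} gives a remedy. The appendices contain the proofs.

\medskip\noindent{\bf Notations.} All norms are Euclidean, $x_+=\max\{x,0\}$, and $\Var(X)=\EE\|X-\EE X\|^2$. We write $\EE_t$ for expectation given the history up to $\theta_t$. In planar examples we identify $\RR^2$ with $\CC$.

\section{Problem Setup}\label{sec:setup}
An \emph{instance} consists of a closed convex set $\cX\subseteq\RR^d$, a loss $\ell(\theta;z)$ differentiable in $\theta$, and distributions $\cD(\theta)$ with finite first moments on a subset ${\sf Z}$ of a Euclidean space. Put $f(\theta;\bar\theta)=\EE_{Z\sim\cD(\bar\theta)}\ell(\theta;Z)$. Gradients always refer to the first argument.

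\begin{definition}[\citealp{perdomo}]
A point $\ps\in\cX$ is a PS solution if it minimizes $f_\star:=f(\cdot\,;\ps)$ over $\cX$.
\end{definition}

Fix $c>0$ and let $\clip_c(g)=\min\{1,c/\|g\|\}g$. From a deterministic $\theta_0\in\cX$, PCSGD iterates
\begin{equation}\label{eq:alg}
Z_{t+1}\sim\cD(\theta_t),\qquad
\theta_{t+1}=\mathcal P_\cX\big(\theta_t-\gamma_{t+1}[\clip_c(\nabla\ell(\theta_t;Z_{t+1}))+\zeta_{t+1}]\big).
\end{equation}
Here $\mathcal P_\cX$ is the projection and $\zeta_{t+1}\sim\mathcal N(0,\sdp^2I)$ is independent privacy noise. All our results hold for every $\sdp\ge0$. With $Z\sim\cD(\theta)$, write
\[
F(\theta)=\EE\nabla\ell(\theta;Z),\qquad h(\theta)=\EE\clip_c(\nabla\ell(\theta;Z)),\qquad
\hth=\theta-\ps,\qquad \nu^2=c^2+d\sdp^2 .
\]

Step sizes are positive and deterministic. We call them \emph{diminishing} if $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. We call them \emph{$\alpha$-regular} if $\alpha\gamma_t\le1$ and $\gamma_t/\gamma_{t+1}\le1+\alpha\gamma_{t+1}/2$ for all $t\ge1$, and then write $\Pi_t=\prod_{i=1}^t(1-\alpha\gamma_i)$. The choice
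\begin{equation}\label{eq:steps}
\gamma_t=4/(\alpha(t+t_0)),\qquad t_0\ge3,
\end{equation}
has both properties and gives $\Pi_t=\mathcal O(t^{-4})$.

Our lower bounds concern the trajectory itself, in the following sense.
\begin{definition}
An instance \emph{traps PCSGD beyond $r$} if there are $\theta_0\in\cX$ and $K<\infty$ such that, for all step sizes,
\[
\textstyle\Pr\big(\inf_{t\ge0}\|\hth_t\|\ge r\big)\ge1-K\sum_t\gamma_t^2 .
\]
\end{definition}
For the steps \eqref{eq:steps}, this probability tends to one as $t_0\to\infty$. A trap therefore rules out any asymptotic error bound below $r$, whether almost sure or in root mean square.

\section{Main Results for PCSGD}\label{sec:main}
We number the assumptions as in \citet{lyw}.
\begin{Assumption}
For each $\bar\theta\in\cX$, the function $f(\cdot\,;\bar\theta)$ is $\mu$-strongly convex on $\cX$.
\end{Assumption}
\begin{Assumption}
The loss is bounded below, and $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$ on $\cX\times{\sf Z}$.
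\end{Assumption}
\begin{Assumption}
$\|\nabla\ell(\theta;z)\|\le G$ on $\cX\times{\sf Z}$.
\end{Assumption}
\begin{Assumption}
For each $\theta\in\cX$ and $Z\sim\cD(\theta)$, we have $\Var(\nabla\ell(\theta;Z))\le\sigma_0^2+\sigma_1^2\|F(\theta)\|^2$.
\end{Assumption}
\begin{Assumption}
For $\theta,\theta'\in\cX$, the Wasserstein-1 distance between $\cD(\theta)$ and $\cD(\theta')$ is at most $\beta\|\theta-\theta'\|$.
\end{Assumption}
\citet{lyw} impose A4 also when the model and the distribution have different parameters, and use the $\ell_1$ transport cost in A5. Their versions imply ours, so our upper bounds hold in their setting. The example for Theorem~\ref{thm:2} satisfies their version of A5. Those for Theorems~\ref{thm:4} and~\ref{thm:5} refer to the assumptions as stated here.

Throughout we assume $\beta<\mu/L$ and set
\[
\rho=L\beta/\mu,\qquad \tmu=\mu-L\beta,\qquad k=\sqrt{1-\rho^2}.
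\]
Under A1, A2 and A5, the map $\bar\theta\mapsto\arg\min_\cX f(\cdot\,;\bar\theta)$ is a $\rho$-contraction, so $\ps$ exists and is unique \citep{perdomo,dx}.

\subsection{Bounded Gradients}
Under A3, clipping is inactive for $c\ge G$, so we may take $c\le G$. Define
\[
R_G=\min\Big\{\frac{G-c}{2\tmu},\ \frac G\mu\Big\}.
\]
\begin{theorem}[Upper bound]\label{thm:1}
Assume A1, A2, A3, A5, and let $0<\alpha\le4c\tmu/(G+c)$. For $\alpha$-regular step sizes and all $t\ge1$,
\[
\EE\big(\|\hth_t\|-R_G\big)_+^2\le\Pi_t\|\hth_0\|^2+\frac{2\nu^2}{\alpha}\gamma_t .
\]
For diminishing step sizes, $\limsup_t\|\hth_t\|\le R_G$ almost surely.
\end{theorem}
We prove this in \S\ref{app:1}. With the steps \eqref{eq:steps} it gives $\limsup_t\EE\|\hth_t\|^2\le R_G^2$. For $c<G$, this is smaller than \eqref{eq:old} by a factor of at least $32$, and the factor tends to infinity as $\rho\uparrow1$. When $c\ge G/3$ we may take $\alpha=\tmu$, the contraction rate of \citet{lyw}. When $c<G/3$, the quantity \eqref{eq:old} exceeds $G^2/\mu^2$, which bounds $\|\hth\|^2$ on all of $\cX$.

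\begin{theorem}[Lower bound]\label{thm:2}
Let $0<c<G$, $L\ge2\mu$, $0\le\beta<\mu/L$ and $0<r<R_G$. There is a one-dimensional instance with convex quadratic losses that satisfies A1, A2, A3, A5 and traps PCSGD beyond $r$.
\end{theorem}
See \S\ref{app:2} for the construction. Thus $R_G$ is the exact worst-case bias. For fixed $G$, the amplification found by \citet{lyw} stops at $\rho=(G+c)/(2G)$. Unbounded growth as $\rho\uparrow1$ can occur only along instances with $G/\mu\to\infty$.

\subsection{Unbounded Gradients}
We now drop A3. Define
\begin{equation}\label{eq:psi}
P(\omega)=\frac\omega2\big(\omega^2-2\sigma_1^2\omega+k^2\big)=\frac\omega2(\omega-k)^2+(k-\sigma_1^2)\omega^2,
\qquad \Psi=\min_{1-\rho\le\omega\le1+\rho}P(\omega).
\end{equation}
Since $k\in[1-\rho,1+\rho]$, we have $\Psi\ge0$ exactly when $\rho^2+\sigma_1^4\le1$. In that case let $R(c)$ be the unique nonnegative root $R$ of
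\begin{equation}\label{eq:R}
\Psi\mu^2R^2+c\tmu R=\sigma_0^2 .
\end{equation}
Always $R(c)\le\sigma_0^2/(c\tmu)$. If $\sigma_1=0$, then $\Psi=(1-\rho)^2$ and
\[
R(c)=\frac{\sqrt{c^2+4\sigma_0^2}-c}{2\tmu}\le\frac{\min\{\sigma_0,\sigma_0^2/c\}}{\tmu}.
\]

\begin{theorem}[Upper bound]\label{thm:3}
Assume A1, A2, A4, A5 and one of the following:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $\sigma_1=0$, in which case put $\Lambda=1$ and $\bar L=L+\mu$;
\item $\cX=\RR^d$ and $\rho^2+\sigma_1^4\le1$, in which case put $\Lambda=L/\mu$ and $\bar L=\mu$.
\end{enumerate}
For every $c>0$ and all diminishing step sizes, $\limsup_t\|\hth_t\|\le R(c)$ almost surely.

Suppose also that $\delta:=1-\sigma_1^2/k>0$. Set $M=c+\|F(\ps)\|+\bar LR(c)$, $\alpha=c\delta\tmu/(4M)$ and $\tau=M/(2\bar L)$. For $\alpha$-regular step sizes bounded by $\alpha\tau^2/(\Lambda\nu^2)$ and all $t\ge1$,
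\begin{equation}\label{eq:rate}
\EE\big(\|\hth_t\|-R(c)\big)_+^2\le2\tau^2\Big(\cosh\frac{\sqrt\Lambda\|\hth_0\|}{\tau}-1\Big)\Pi_t+\frac{4\Lambda\nu^2}{\alpha}\gamma_t .
\end{equation}
\end{theorem}
The proof is in \S\ref{app:3}. For the steps \eqref{eq:steps} with $t_0$ large enough, the right side of \eqref{eq:rate} is $\mathcal O(1/t)$. If $\sigma_0=0$, the algorithm converges to $\ps$ however small $c$ is. For $\beta=0$, part (b) covers all $\sigma_1\le1$.

The condition in (b) has a geometric meaning. Distribution shift turns $F$ away from $\nabla f_\star$ by an angle of at most $\arcsin\rho$. When $\sigma_0=0$, Lemma~\ref{lem:clip} shows that clipping turns $h$ away from $F$ by at most $\arcsin\sigma_1^2$. These angles sum to at most $\pi/2$ exactly when $\rho^2+\sigma_1^4\le1$. The next theorem shows that both rotations can occur together.

\begin{theorem}[Lower bound]\label{thm:4}
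Fix $\mu,c>0$, $\rho\in[0,1)$ and $\sigma_0,\sigma_1\ge0$. If $\rho^2+\sigma_1^4\le1$, let $0<r<R(24c)$. Otherwise let $r>0$ be arbitrary. There are $L,\beta$ with $L\beta=\rho\mu$ and an instance on $\cX=\RR^2$ that satisfies A1, A2, A4, A5 and traps PCSGD beyond $r$.
\end{theorem}
This is proved in \S\ref{app:4}. By \eqref{eq:R}, $R(24c)\ge R(c)/24$. So the worst-case bias over unconstrained instances with given $(\mu,\rho,\sigma_0,\sigma_1)$ is finite if and only if $\rho^2+\sigma_1^4\le1$, and it then lies in $[R(c)/24,R(c)]$. If $\Psi>0$, then $R(24c)/R(c)\to1$ as $c/\sigma_0\to0$, so the constant is also exact in that limit.

\begin{remark}
Fixed points do not detect this transition. Let $\cX=\RR^d$, $\sigma_1\le1$ and $h(\theta)=0$. Lemma~\ref{lem:clip}, applied in the direction of $F(\theta)$, gives $c\|F(\theta)\|\le\sigma_0^2$. By \eqref{eq:basic}, every fixed point then lies within $\sigma_0^2/(c\tmu)$ of $\ps$, for all $\rho<1$. Yet for $\rho^2+\sigma_1^4>1$ the iterates can stay arbitrarily far away.
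\end{remark}

The instances in Theorem~\ref{thm:4} depend on $r$. They have large $L/\mu$, and their individual losses may be non-convex, as A1 permits. We next determine when a single instance can drive the iterates to infinity. Let
\[
\Gamma(\kappa)=\frac{\kappa+\sqrt{1-\kappa^2}}{1+\kappa}\quad(0\le\kappa\le1),\qquad
\Gamma(\kappa)=\frac12\quad(1\le\kappa\le\infty).
\]
This function is continuous and non-increasing. By $\sigma_1=\infty$ we mean that A4 is not imposed.

\begin{theorem}[Divergence threshold]\label{thm:5}
Let $c>0$ and $\sigma_1\in[0,\infty]$, and use diminishing step sizes.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $\rho<\Gamma(\sigma_1^2)$, then each instance on $\RR^d$ satisfying A1, A2, A4, A5 has a constant $R<\infty$ such that $\limsup_t\|\hth_t\|\le R$ almost surely.
\item If $\Gamma(\sigma_1^2)<\rho<1$ and $L\ge\mu$, there is an instance on $\RR^2$ with loss $\frac\mu2\|\theta-Lz/\mu\|^2$ that satisfies A1, A2, A4, A5 with $\sigma_0=0$ and has the following property. For some $\theta_0$ and $K<\infty$ independent of the step sizes, $\Pr(\|\hth_t\|\to\infty)\ge1-K\sum_t\gamma_t^2$.
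\end{enumerate}
\end{theorem}
The proof is in \S\ref{app:5}. In particular, if A3 is deleted from the theorem of \citet{lyw} and nothing is added, the critical sensitivity on $\RR^d$ is $\mu/(2L)$. For $\sigma_1^2=1/2$, the uniform bias bound holds up to $\rho=\sqrt3/2\approx0.866$, and divergence becomes possible above $\rho=(1+\sqrt3)/3\approx0.911$.

\section{Reducing Clipping Bias by Batching}\label{sec:batch}
Neither threshold depends on $c$, so a larger fixed clipping level does not restore a worst-case guarantee. Averaging before clipping does.
\begin{corollary}
Assume A1, A2, A4, A5 and $\cX=\RR^d$. In \eqref{eq:alg}, clip the average of $B$ gradients computed from independent samples of $\cD(\theta_t)$. If $B\ge\sigma_1^2/\sqrt{1-\rho^2}$, then for diminishing step sizes $\limsup_t\|\hth_t\|\le\sigma_0^2/(Bc\tmu)$ almost surely.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:3} uses the stochastic gradient only through its mean, its variance and the continuity of $h$. Averaging preserves the mean and the continuity, and divides the variance by $B$.
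\end{proof}
This scheme differs from per-sample clipping and needs its own privacy accounting.

\paragraph{Conclusions.} We found the exact clipping bias of PCSGD under bounded gradients. For unbounded gradients, we found its order and two sharp stability thresholds. We have not determined the exact constant in Theorems~\ref{thm:3} and~\ref{thm:4} for general $c$, or the refinements possible at a fixed small condition number. Non-convex risks are not treated here.

\begin{thebibliography}{99}
\bibitem[Abadi et~al.(2016)]{abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{ACM CCS}, 2016.
\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chen et~al.(2020)]{chen}
X.~Chen, Z.~S. Wu, and M.~Hong. Understanding gradient clipping in private SGD: A geometric perspective. In \emph{NeurIPS}, 2020.
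\bibitem[Cutkosky and Mehta(2020)]{cutkosky}
A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.
\bibitem[Drusvyatskiy and Xiao(2023)]{dx}
D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. \emph{Mathematics of Operations Research}, 48(2):954--998, 2023.
\bibitem[Hajek(1982)]{hajek}
B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3):502--525, 1982.
\bibitem[H\"ubler et~al.(2024)]{hubler}
F.~H\"ubler, I.~Fatkhullin, and N.~He. From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849, 2024.
\bibitem[Kehrenberg et~al.(2026)]{survey}
T.~Kehrenberg, J.~Sanguino, J.~A. Lozano, and N.~Quadrianto. Dissecting performative prediction: A comprehensive survey. arXiv:2602.10176, 2026.
\bibitem[Khah et~al.(2025)]{khah}
S.~V. Khah, S.~Chezhegov, S.~Farahmand, S.~Horv\'ath, and E.~Gorbunov. Differentially private Clipped-SGD: High-probability convergence with arbitrary clipping level. arXiv:2507.23512, 2025.
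\bibitem[Koloskova et~al.(2023)]{koloskova}
A.~Koloskova, H.~Hendrikx, and S.~U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In \emph{ICML}, 2023.
\bibitem[Li et~al.(2024)]{lyw}
Q.~Li, M.~Yemini, and H.-T. Wai. Clipped SGD algorithms for performative prediction: Tight bounds for clipping bias and remedies. arXiv:2404.10995, 2024. Conference version in \emph{ICML}, 2025.
\bibitem[Mendler-D\"unner et~al.(2020)]{mendler}
C.~Mendler-D\"unner, J.~Perdomo, T.~Zrnic, and M.~Hardt. Stochastic optimization for performative prediction. In \emph{NeurIPS}, 2020.
\bibitem[Mukherjee and Liu(2026)]{mukherjee}
A.~Mukherjee and J.~Liu. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. arXiv:2609.12119, 2026.
\bibitem[Nekrasova et~al.(2026)]{nekrasova}
A.~Nekrasova, M.~Sidorov, S.~Chezhegov, A.~Gasnikov, M.~Preobrazhenskaia, I.~Preobrazhensky, and E.~Gorbunov. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
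\bibitem[Perdomo et~al.(2020)]{perdomo}
J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem[Robbins and Siegmund(1971)]{rs}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\end{thebibliography}

\appendix

\section{Useful Facts}
By A5, the expectations of an $L$-Lipschitz function of $z$ under $\cD(\theta)$ and $\cD(\theta')$ differ by at most $L\beta\|\theta-\theta'\|$. Since $\clip_c$ is $1$-Lipschitz, $F$ and $h$ are $(L+L\beta)$-Lipschitz. Using also A1 and the optimality of $\ps$ for $f_\star$, we get for $\theta\in\cX$
\begin{equation}\label{eq:basic}
\ip{\nabla f_\star(\theta)}{\hth}\ge\mu\|\hth\|^2,\quad
\|F(\theta)-\nabla f_\star(\theta)\|\le\rho\mu\|\hth\|\le\rho\|\nabla f_\star(\theta)\|,\quad
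\ip{F(\theta)}{\hth}\ge\tmu\|\hth\|^2 .
\end{equation}
We take from \citet{mendler} and \citet{dx} the idea of viewing $F$ as a perturbed gradient of $f_\star$. Let $U_{t+1}$ be the vector in square brackets in \eqref{eq:alg}. Then $\EE_tU_{t+1}=h(\theta_t)$ and $\EE_t\|U_{t+1}\|^2\le\nu^2$.

The first lemma is a standard step-size estimate, of the kind used by \citet{lyw}.
\begin{lemma}\label{lem:rec}
Let the step sizes be $\alpha$-regular and $C\ge0$. If $a_t\le(1-\alpha\gamma_t)a_{t-1}+C\gamma_t^2$ for all $t\ge1$, then $a_t\le\Pi_ta_0+2C\gamma_t/\alpha$.
\end{lemma}
\begin{proof}
The case $t=1$ follows from $\alpha\gamma_1\le1$. For the induction step, use $(1-\alpha\gamma_t)\gamma_{t-1}\le(1-\alpha\gamma_t/2)\gamma_t$.
\end{proof}

We use two potentials $W$ on $\RR^d$, the second only when $\cX=\RR^d$:
\[
W_a(\theta)=\|\hth\|\ \text{ with }\Lambda=1,\qquad
W_b(\theta)=\sqrt{2(f_\star(\theta)-f_\star(\ps))/\mu}\ \text{ with }\Lambda=L/\mu .
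\]
Both satisfy $\|\hth\|\le W(\theta)\le\sqrt\Lambda\|\hth\|$ and $W\circ\mathcal P_\cX\le W$. The nonnegative function $W^2/2$ has a $\Lambda$-Lipschitz gradient. Hence $\|\nabla(W^2/2)\|^2\le\Lambda W^2$, and $W$ is $\sqrt\Lambda$-Lipschitz.

\begin{lemma}\label{lem:drift}
Let $R\ge0$, $x=(W-R)_+$, $x_t=x(\theta_t)$ and $D=\ip{\nabla W}{h}$. Each condition on $D$ below is required at all $\theta\in\cX$ with $W(\theta)>R$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $D>0$ and the steps are diminishing, then $x_t\to0$ almost surely.
\item If $D\ge\alpha x/2$ and the steps are $\alpha$-regular, then $\EE x_t^2\le\Pi_tx_0^2+2\Lambda\nu^2\gamma_t/\alpha$.
\item If $D\ge\alpha\min\{x,2\tau\}$ with $0<\alpha\tau\le\nu/8$, and the steps are $\alpha$-regular and at most $\alpha\tau^2/(\Lambda\nu^2)$, then $\EE x_t^2\le2\tau^2(\cosh(x_0/\tau)-1)\Pi_t+4\Lambda\nu^2\gamma_t/\alpha$.
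\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(x)$ be $x^2$ or $2\tau^2(\cosh(x/\tau)-1)$, and put $\Phi=\phi((W-R)_+)$. Then $\Phi$ has a locally Lipschitz gradient. (For $R=0$, note that $\phi$ is a smooth function of $x^2$.) On $[0,\infty)$ the function $\phi''$ is non-decreasing, so $\phi'(x)\le x\phi''(x)$.

Restrict $W$ to the line $s\mapsto\theta+s\Delta$ and call the result $w$. Almost everywhere on $\{w>R\}$ we have $(w')^2\le\Lambda\|\Delta\|^2$ and $ww''+(w')^2\le\Lambda\|\Delta\|^2$. There the second derivative of $\Phi$ along the line is
\[
\phi''(w')^2+\phi'w''\le\phi''(w')^2+\frac{\phi'}{w}\big(\Lambda\|\Delta\|^2-(w')^2\big)\le\Lambda\|\Delta\|^2\phi'' .
\]
It vanishes almost everywhere on $\{w\le R\}$. Therefore
\begin{equation}\label{eq:taylor}
\Phi(\theta+\Delta)\le\Phi(\theta)+\ip{\nabla\Phi(\theta)}{\Delta}+\tfrac\Lambda2\|\Delta\|^2\,\phi''\big(x(\theta)+\sqrt\Lambda\|\Delta\|\big).
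\end{equation}
Take $\Delta=-\gamma U$, where $\gamma=\gamma_{t+1}$ and $U=U_{t+1}$. Projection does not increase $\Phi$, so the choice $\phi(x)=x^2$ gives
\[
\EE_tx_{t+1}^2\le x_t^2-2\gamma x_tD(\theta_t)+\Lambda\nu^2\gamma^2,
\]
with the middle term read as zero if $x_t=0$. Lemma~\ref{lem:rec} now yields (ii).

For (i) we use the theorem of \citet{rs}: if $A_t,B_t\ge0$ are adapted and $\EE_tA_{t+1}\le A_t-B_t+\epsilon_t$ with summable constants $\epsilon_t\ge0$, then almost surely $A_t$ converges and $\sum B_t<\infty$. Thus $x_t$ converges and $\sum\gamma_{t+1}x_tD(\theta_t)<\infty$. If the limit were positive, the iterates would eventually lie in a compact set on which $xD$ is continuous and positive. This contradicts $\sum\gamma_t=\infty$.

For (iii) we take the second $\phi$, following the exponential drift method of \citet{hajek}. It satisfies
\[
\phi(x)\ge x^2,\qquad \frac{\phi(x)}{\phi'(x)}=\tau\tanh\frac{x}{2\tau}\le\tfrac12\min\{x,2\tau\},\qquad
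\phi''(x+s)\le e^{s/\tau}\Big(2+\frac{\phi(x)}{\tau^2}\Big)\quad(s\ge0).
\]
Put $\eta=\gamma\sqrt\Lambda/\tau$, so that $\eta\nu\le1/8$. Given the sample, $U$ is Gaussian with covariance $\sdp^2I$ and mean of norm at most $c$. Hence $\EE_t\|U\|^4\le\nu^4+4c^2\sdp^2+2d\sdp^4\le3\nu^4$. A $1$-Lipschitz function $Y$ of such a vector satisfies $\EE e^{s(Y-\EE Y)}\le e^{s^2\sdp^2/2}$ \citep[Theorem 5.5]{blm}, so $\EE_te^{2\eta\|U\|}\le e^{2\eta\nu+2\eta^2\nu^2}$. By Cauchy--Schwarz, $\EE_t[\|U\|^2e^{\eta\|U\|}]\le\sqrt3\,e^{9/64}\nu^2\le2\nu^2$. Now \eqref{eq:taylor} gives
\[
\EE_t\Phi(\theta_{t+1})\le\Big(1-2\alpha\gamma+\frac{\Lambda\nu^2\gamma^2}{\tau^2}\Big)\Phi(\theta_t)+2\Lambda\nu^2\gamma^2
\le(1-\alpha\gamma)\Phi(\theta_t)+2\Lambda\nu^2\gamma^2,
\]
and Lemma~\ref{lem:rec} applies.
\end{proof}

The lower bounds rest on the following barrier argument.
\begin{lemma}\label{lem:trap}
Let $r_2>0$, $\ps=0$, and $\cX=\RR^d$ or $\cX=[0,r_2]$. Suppose that $\ip{h(\theta)}{\theta}<0$ for all $\theta\in\cX$ of norm $r_2$. Then the instance traps PCSGD beyond every $r\in(0,r_2)$.
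\end{lemma}
\begin{proof}
By continuity, the inequality holds for $r_1\le\|\theta\|\le r_2$ with some $r_1\in(r,r_2)$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,r_1]$ and to $0$ on $[r_2,\infty)$. Put $\Phi(\theta)=\chi(\|\theta\|)$ if $\cX=\RR^d$, and $\Phi(\theta)=\chi(\theta)$ otherwise. Then $\Phi$ has a bounded Hessian, is unchanged by projection, and satisfies $\ip{\nabla\Phi}{h}\ge0$ on $\cX$. Hence $\EE_t\Phi(\theta_{t+1})\le\Phi(\theta_t)+K\gamma_{t+1}^2$ for a constant $K$.

We may assume $\sum\gamma_t^2<\infty$. Start at $\|\theta_0\|=r_2$. The nonnegative supermartingale $\Phi(\theta_t)+K\sum_{i>t}\gamma_i^2$ has initial value $K\sum_i\gamma_i^2$. By the maximal inequality, it reaches $1$ with at most this probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}
By \eqref{eq:basic} and A3, $\|\hth\|\le G/\mu$ on $\cX$. So there is nothing to prove unless $R_G=(G-c)/(2\tmu)$. For $\|g\|\le G$ we have
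\[
\Big\|\frac{G+c}{2c}\clip_c(g)-g\Big\|\le\frac{G-c}2 .
\]
Indeed, the left side equals $\|g\|(G-c)/(2c)$ if $\|g\|\le c$, and $|(G+c)/2-\|g\||$ otherwise. Take expectations and use \eqref{eq:basic}. For $W=W_a$ this gives
\[
D(\theta)\ge\frac{2c}{G+c}\Big(\tmu\|\hth\|-\frac{G-c}2\Big)=\frac{2c\tmu}{G+c}\big(\|\hth\|-R_G\big).
\]
Parts (i) and (ii) of Lemma~\ref{lem:drift} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}
Like \citet{koloskova} and \citet{lyw}, we use a two-point distribution. Here the two points have different curvatures, and only one of them moves. Fix $r_2\in(r,R_G)$ and $p<1/2$ close to $1/2$. Let $\cX=[0,r_2]$, $z_0=-2G/L$ and ${\sf Z}=\{z_0\}\cup[0,\beta r_2/(1-p)]$. Define the losses by $\ell(0;z)=0$ and
\[
\nabla\ell(\theta;z_0)=G-2\mu(r_2-\theta),\qquad
\nabla\ell(\theta;z)=\frac{(1-2p)\mu\theta-p(G-2\mu r_2)}{1-p}-Lz\quad(z\ge0).
\]
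Let $\cD(\bar\theta)$ put mass $p$ on $z_0$ and mass $1-p$ on $\beta\bar\theta/(1-p)$. Then A5 holds, and $\nabla f(\theta;\bar\theta)=\mu\theta-L\beta\bar\theta$. So A1 holds and $\ps=0$.

Since $\mu r_2<G$, the first gradient lies in $(-G,G]$. At $p=1/2$ the second ranges over $[2\tmu r_2-G,\,2\mu r_2-G]\subset(-G,G)$. Its value at $\theta=r_2$, $z=\beta r_2/(1-p)$ is then $2\tmu r_2-G<-c$. These strict inequalities persist for $p$ near $1/2$. Thus A3 holds and $h(r_2)=pc-(1-p)c<0$.

Both gradients have slope in $[0,2\mu]\subseteq[0,L]$ as functions of $\theta$. The second is $L$-Lipschitz in $z$, and it differs from the first by at most $2G\le L|z-z_0|$. The losses are bounded. Hence A2 holds, and Lemma~\ref{lem:trap} applies. \qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}
The main step is an inequality for the clipped mean in an arbitrary direction. It places no restriction on the size of the mean relative to $c$.
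\begin{lemma}\label{lem:clip}
Let $g$ be a random vector with mean $F$ and variance $V$, and let $u$ be a unit vector. Put $m=\ip Fu$, $y=\|F\|$ and $N=y+c$. If $m>0$ and $mN\ge V$, then
\[
\ip{\EE\clip_c(g)}{u}\ge\frac{c}{2N^2}(mN-V).
\]
\end{lemma}
We first deduce the theorem, and prove the lemma in \S\ref{app:clip}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
Write $R=R(c)$ and $q(s)=\Psi s^2+c(1-\rho)s$, so that $q(\mu R)=\sigma_0^2$. Use $W=W_a$ in case (a) and $W=W_b$ in case (b). Fix $\theta\in\cX$ with $x=W(\theta)-R>0$. Define $s>0$ and a unit vector $u$ by $su=\mu\hth$ in case (a), and by $su=\nabla f_\star(\theta)$ in case (b). Let $m=\ip{F(\theta)}u$ and $y=\|F(\theta)\|$. By strong convexity and \eqref{eq:basic}, in both cases
\[
s\ge\mu W,\qquad \nabla W=\frac{s}{\mu W}\,u,\qquad m\ge(1-\rho)s .
\]
We claim that
\begin{equation}\label{eq:A}
A:=m(y+c)-\sigma_1^2y^2\ge\max\{q(s),\ \delta m(y+c)\}.
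\end{equation}
In case (a) this follows from $y\ge m$, $\Psi=(1-\rho)^2$ and $\delta=1$. In case (b), the bound $\|F(\theta)-su\|\le\rho s$ gives $y/s\in[1-\rho,1+\rho]$ and
\[
m\ge\frac{y^2+k^2s^2}{2s}\ge ky .
\]
The first inequality gives $my-\sigma_1^2y^2\ge s^2P(y/s)\ge\Psi s^2$. The second gives $my-\sigma_1^2y^2\ge\delta my$. This proves \eqref{eq:A}.

Since $s>\mu R$ and $\Psi\ge0$, we have $\sigma_0^2\le(\mu R/s)q(s)\le(\mu R/s)A$. By A4, the variance $V$ at $\theta$ satisfies
\[
m(y+c)-V\ge A-\sigma_0^2\ge(1-\mu R/s)A>0 .
\]
Lemma~\ref{lem:clip} shows that $D\ge\ip{h(\theta)}u>0$, and Lemma~\ref{lem:drift}(i) gives the almost sure statement.

For the rate, Lemma~\ref{lem:clip} and \eqref{eq:A} give
\[
D\ge\frac{c\delta}{2}\cdot\frac{m}{c+y}\Big(1-\frac{\mu R}s\Big).
\]
In case (a), $c+y\le M+\bar Lx$ and $m(1-\mu R/s)\ge\tmu x$. In case (b), the bounds $y\le m/k$ and $1-\rho\le k$ give $m/(c+y)\ge(1-\rho)s/(c+s)$. Moreover, $(s-\mu R)/(c+s)$ increases in $s$, and $s\ge\mu(R+x)$. In both cases we obtain
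\[
D\ge\frac{c\delta\tmu x}{2(M+\bar Lx)}\ge\alpha\min\{x,2\tau\}.
\]
Finally, $\alpha\tau=c\delta\tmu/(8\bar L)\le\nu/8$ and $x_0\le\sqrt\Lambda\|\hth_0\|$. Lemma~\ref{lem:drift}(iii) yields \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clip}}\label{app:clip}
As in classical moment inequalities, we bound the integrand below by a quadratic.
\begin{lemma}\label{lem:point}
Let $e,u$ be unit vectors with $a=\ip eu\in[0,1]$, and put $b=\sqrt{1-a^2}$. Let $x\ne0$ have norm $r$. If $\lambda>0$ and $\lambda^2(1+r)^2-2a\lambda\ge b^2$, then
\[
\ip{x/r}{u}\ge a+\ip{u-ae}{x}-\lambda\|x-e\|^2 .
\]
\end{lemma}
\begin{proof}
Put $A=\lambda(1+r^2)-a$ and $B=2\lambda r-a$. The left side minus the right side equals
\[
A+\ip{x/r}{-Be+(1-r)(u-ae)}\ge A-\sqrt{B^2+b^2(1-r)^2}.
\]
We have $A-B=\lambda(1-r)^2$ and $A+B=\lambda(1+r)^2-2a\ge b^2/\lambda$. Hence $A\ge0$ and $A^2-B^2\ge b^2(1-r)^2$.
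\end{proof}

\noindent{\bf Case $y\ge c$.} Put $e=F/y$, $a=m/y$, $T=y+aN$, $\epsilon=c/T$ and $\lambda=T/N$. Then $\lambda(1+\epsilon)=1+a$. We show that
\[
S(x):=\epsilon^{-1}\ip{\clip_\epsilon(x)}u-a-\ip{u-ae}x+\lambda\|x-e\|^2\ge0\qquad\text{for all }x.
\]
For $\|x\|\ge\epsilon$ this is Lemma~\ref{lem:point}, because $\lambda^2(1+\|x\|)^2-2a\lambda\ge(1+a)^2-2a(1+a)=1-a^2$. On the ball $\|x\|\le\epsilon$, the function $S$ is a quadratic with Hessian $2\lambda I$ and $S(0)=\lambda-a$. If its minimum over the ball is attained on the boundary, we are done. If it is attained at an interior point $x^*$, then
\[
S(x^*)=\lambda-a-\lambda\|x^*\|^2\ge\lambda(1-\epsilon^2)-a=\frac{Ty-c^2}{NT}\ge0 .
\]
Now substitute $x=g/T$ and take expectations. The linear term vanishes, and we get
\[
\frac1c\ip{\EE\clip_c(g)}u\ge a-\frac{V+a^2N^2}{NT}=\frac{mN-V}{NT}.
\]
Since $T\le2N$, the claim follows.

\medskip\noindent{\bf Case $y<c$.} Put $F_\perp=F-mu$ and $w=\|F_\perp\|$, so that $w^2\le c^2-m^2$. We claim that, for every vector $g$,
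\begin{equation}\label{eq:small}
2(c+m)\ip{g-\clip_c(g)}u\le\|g-F_\perp\|^2 .
\end{equation}
This is clear if $r:=\|g\|\le c$. For $r>c$ it reads $\ip{g/r}{2rF_\perp+2(c+m)(r-c)u}\le r^2+w^2$. By Cauchy--Schwarz and $\ip{F_\perp}{u}=0$, it suffices that $r^2-w^2\ge2(c+m)(r-c)$. This holds because
\[
r^2-c^2+m^2-2(c+m)(r-c)=(r-c-m)^2\ge0 .
\]
Take expectations in \eqref{eq:small}. Since $c+m\le N\le2c+m$,
\[
\ip{\EE\clip_c(g)}u\ge m-\frac{V+m^2}{2(c+m)}=\frac{m(2c+m)-V}{2(c+m)}\ge\frac{mN-V}{2N}.
\]
As $c\le N$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:4}}\label{app:4}
We first show that the variance threshold in Lemma~\ref{lem:clip} is tight up to the coefficient of $c$.
\begin{lemma}\label{lem:law}
Let $F\in\CC$ have $m=\re F>0$ and $y=|F|$. There is a two-point random variable $g\in\CC$ with $\EE g=F$, $\Var(g)\le m(y+12c)$ and $\re\EE\clip_c(g)<0$.
\end{lemma}
\begin{proof}
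A two-point law with mean $F$ and an atom $g_1$ of mass $p$ has variance $\frac p{1-p}|g_1-F|^2$.

Suppose that $y\ge3c/2$. Define $p$ by $\frac p{1-p}=\lambda:=\frac m{y-c}$. Let $g=-c$ with probability $p$, and $g=(F+pc)/(1-p)$ otherwise. Since $|F+pc|\ge y$ and $p<\lambda$,
\[
\re\EE\clip_c(g)\le(1-p)c\Big(\frac{m+pc}y-\lambda\Big)<0 .
\]
The variance is at most $m(y+c)^2/(y-c)=m\big(y+3c+4c^2/(y-c)\big)\le m(y+11c)$.

Suppose that $y<Y:=3c/2$. Put $p=m/(m+Y)$. Let $g=2(m+Y)$ with probability $p$, and $g=(F-2m)/(1-p)$ otherwise. Since $|F-2m|=y$,
\[
\re\EE\clip_c(g)=pc-m\min\{1,c(1-p)/y\}.
\]
This is negative, because $m+Y>c$ and $p/(1-p)=m/Y<m/y$. The variance equals $m\big(4(m+Y)+y^2/Y\big)\le m(8Y+y)=m(y+12c)$.
\end{proof}

We now realize such a law, rotated, at every point of a circle. The difficulty is that each sample must be the gradient of a loss.

\medskip\noindent{\bf Step 1: the law at one point.} If $\rho^2+\sigma_1^4\le1$, then $P$ is non-decreasing on $[k,\infty)$ by \eqref{eq:psi}. So we can choose $\omega\in[1-\rho,k]$ with $P(\omega)=\Psi$. We also choose $r_2\in(r,R(24c))$. If $\rho^2+\sigma_1^4>1$, take $\omega=k$, for which $P(\omega)<0$, and take $r_2>r$ large. In both cases $s=\mu r_2$ satisfies
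\begin{equation}\label{eq:slack}
P(\omega)s^2+24c(1-\rho)s<\sigma_0^2 .
\end{equation}
Pick $J_0\in\CC$ with $|J_0|=\omega$ and $|J_0-1|=\rho$. Then $0<\re J_0=(\omega^2+k^2)/2\le k^2\le2(1-\rho)$. Apply Lemma~\ref{lem:law} with $F=sJ_0$. The resulting $g$ has $\Var(g)-\sigma_1^2|sJ_0|^2$ at most the left side of \eqref{eq:slack}.

Let $\vartheta$ be uniform on $[0,2\pi]$. Write $g=sJ_0+\xi_0(\vartheta)$ for a step function $\xi_0$ of mean zero. Let $\xi$ be a Fourier partial sum of $\xi_0$, and let $J=1+\lambda(J_0-1)$ with $\lambda\in(0,1)$. The partial sums converge in $L^2$, and clipping is $1$-Lipschitz. So for a long enough sum and $\lambda$ close enough to $1$,
\begin{equation}\label{eq:strict}
\EE|\xi(\vartheta)|^2<\sigma_0^2+\sigma_1^2|\mu r_2J|^2,\qquad \re\EE\clip_c\big(\mu r_2J+\xi(\vartheta)\big)<0 .
\end{equation}
Choose a compact interval $I\subset(0,\infty)$, with $r_2$ in its interior, such that the first inequality remains true when $r_2$ is replaced by any point of $I$.

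\medskip\noindent{\bf Step 2: a potential for the noise.} Write $\xi=\xi_1+i\xi_2$ with $\xi_1,\xi_2$ real. Let $\Xi$ be the periodic antiderivative of $\xi_2$ with mean zero. Take a smooth $\chi:\RR\to[0,1]$ supported in $I$ with $\chi(r_2)=1$. For a positive integer $n$, define in polar coordinates $\theta=ve^{i\varphi}$
\[
\psi(\theta;\vartheta)=\chi(v)\Big[\frac{\sin(n^2(v-r_2))}{n^2}\,\xi_1(n\varphi+\vartheta)+\frac vn\,\Xi(n\varphi+\vartheta)\Big].
\]
This function is smooth and compactly supported, and $\EE\psi(\theta;\vartheta)=0$. From $\nabla\psi=e^{i\varphi}(\partial_v\psi+iv^{-1}\partial_\varphi\psi)$ we get, uniformly in $(\theta,\vartheta)$,
\begin{equation}\label{eq:gradpsi}
\nabla\psi=e^{i\varphi}\chi(v)\big[\cos(n^2(v-r_2))\,\xi_1(n\varphi+\vartheta)+i\,\xi_2(n\varphi+\vartheta)\big]+\mathcal O(1/n).
\end{equation}

\medskip\noindent{\bf Step 3: the instance.} Let $z=(w,\vartheta)\in\CC\times[0,2\pi]$ and
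\[
\ell(\theta;z)=\tfrac\mu2\big|\theta+\lambda Lw/\mu\big|^2+\psi(\theta;\vartheta).
\]
Under $\cD(\bar\theta)$, let $w=\mu(J_0-1)\bar\theta/L$ and let $\vartheta$ be uniform. Then A5 holds with $\beta=\rho\mu/L$. Also $f(\theta;\bar\theta)=\frac\mu2|\theta+(J-1)\bar\theta|^2$, so A1 holds and $\ps=0$. For $Z\sim\cD(\theta)$, the stochastic gradient is $\mu J\theta+\nabla\psi(\theta;\vartheta)$, which does not depend on $L$.

Its variance is zero if $|\theta|\notin I$. Otherwise it is at most $\EE|\xi|^2+\mathcal O(1/n)$ by \eqref{eq:gradpsi}. On the circle $|\theta|=r_2$, the rotation equivariance of clipping gives
\[
\ip{h(\theta)}{\theta/r_2}=\re\EE\clip_c\big(\mu r_2J+\xi(\vartheta)\big)+\mathcal O(1/n).
\]
By \eqref{eq:strict}, we can fix $n$ so that A4 holds and this quantity is negative on the whole circle.

Let $C$ be a Lipschitz constant of $\nabla\psi$ in $(\theta,\vartheta)$. Choose $L$ with $L\ge\mu+C$ and $L^2\ge\lambda^2L^2+C^2$. The loss is bounded below, so A2 holds. Lemma~\ref{lem:trap} completes the proof. \qed

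\section{Proof of Theorem~\ref{thm:5}}\label{app:5}
The threshold $\Gamma$ comes from the following inequality.
\begin{lemma}\label{lem:L1}
Let $u$ be a unit vector. Let $X$ be an integrable, almost surely nonzero random vector with $\EE X\ne0$, and put $\kappa=\Var(X)/\|\EE X\|^2\in[0,\infty]$. If $\EE\ip{X/\|X\|}u\le0$, then $\EE\|X-u\|\ge\Gamma(\kappa)$.
\end{lemma}
We prove it in \S\ref{app:L1}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:5}(i)]
Let $C=L\,\EE\|Z'-Z''\|$ for independent $Z',Z''\sim\cD(\ps)$. Fix $\theta\ne\ps$ and write $\nabla f_\star(\theta)=su$ with $s>0$ and $\|u\|=1$. The function $z\mapsto\|\nabla\ell(\theta;z)-su\|$ is $L$-Lipschitz, and its mean under $\cD(\ps)$ is at most $C$. So $g=\nabla\ell(\theta;Z)$ with $Z\sim\cD(\theta)$ satisfies $\EE\|g-su\|\le C+\rho s$.

Let $g'=g$ if $\|g\|\ge c$. Otherwise write $g=\|g\|n$ with $\|n\|=1$, and let $g'=\pm cn$ with probabilities $(1\pm\|g\|/c)/2$. Then
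\[
\EE g'=F(\theta),\qquad c\,\EE[g'/\|g'\|]=h(\theta),\qquad \|g'-g\|\le2c,\qquad \Var(g')\le\Var(g)+c^2 .
\]
Suppose that $\ip{h(\theta)}u\le0$. Apply Lemma~\ref{lem:L1} to $X=g'/s$. Since $\|F(\theta)\|\ge(1-\rho)s$, we get
\[
\rho+\frac{C+2c}s\ge\Gamma\Big(\sigma_1^2+\frac{\sigma_0^2+c^2}{(1-\rho)^2s^2}\Big),
\]
where the right side is $1/2$ if $\sigma_1=\infty$. As $\rho<\Gamma(\sigma_1^2)$, this fails for all $s$ above some constant $\mu R$. Since $s\ge\mu W_b(\theta)$, Lemma~\ref{lem:drift}(i) applies with $W_b$ and this $R$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:5}(ii)]
The hypothesis forces $\sigma_1>0$. Take $0<a<\kappa<\min\{\sigma_1^2,1\}$, $p=\kappa/(1+\kappa)$ and $\epsilon>0$. Let $X=-\epsilon$ with probability $p$, and $X=a(a+i\sqrt{1-a^2})$ otherwise. Then
\[
\eta:=-c\,\EE\re(X/|X|)=c(1-p)(\kappa-a)>0 .
\]
As $\epsilon\to0$, we have $\Var(X)/|\EE X|^2\to\kappa$ and $\EE|1-X|\to p+(1-p)\sqrt{1-a^2}$. The last quantity tends to $\Gamma(\sigma_1^2)<\rho$ as $a\uparrow\min\{\sigma_1^2,1\}$. So we can fix the parameters such that $\Var(X)\le\sigma_1^2|\EE X|^2$ and $\EE|1-X|\le\rho$.

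Let $\cD(\bar\theta)$ be the law of $(\mu/L)(1-X)\bar\theta$. With the stated loss, A1, A2 and A5 hold, and $\ps=0$. The stochastic gradient at $\theta$ is $\mu X\theta$, so A4 holds with $\sigma_0=0$.

For $|\theta|\ge r:=c/(\mu\min\{a,\epsilon\})$, both values of the gradient have norm at least $c$. Hence $\ip{h(\theta)}{\theta/|\theta|}=-\eta$. By Lemma~\ref{lem:trap}, for a suitable $\theta_0$ all iterates have norm at least $r$ with probability at least $1-K\sum\gamma_t^2$. Put $n_t=\theta_t/|\theta_t|$, with $n_t=0$ if $\theta_t=0$. On this event,
\[
|\theta_{t+1}|\ge\ip{\theta_{t+1}}{n_t}=|\theta_t|+\eta\gamma_{t+1}-\gamma_{t+1}\ip{U_{t+1}-h(\theta_t)}{n_t}.
\]
The last terms are the increments of an $L^2$-bounded martingale, which converges almost surely. Since $\sum\gamma_t=\infty$, we conclude that $|\theta_t|\to\infty$ almost surely on the event.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:L1}}\label{app:L1}
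With $n=X/\|X\|$ we have $1-\ip nu\le\|n-u\|\le2\|X-u\|$. Estimates of this kind are standard for normalized SGD \citep{cutkosky,hubler}. Taking expectations settles the case $\kappa\ge1$.

Now let $\kappa<1$. Write $\EE X=ye$ with $y>0$ and $\|e\|=1$, and put $a=\ip eu$ and $b=\sqrt{1-a^2}$. If $\|\EE X-u\|\ge1$, Jensen's inequality gives the result. So we may assume $y<2a$, and in particular $a>0$. Set
\[
T=(1+\kappa)y,\qquad r=\frac{\|X\|}T,\qquad Q=\Big\|\frac XT-e\Big\|^2,\qquad
p=\frac\kappa{1+\kappa},\qquad \lambda=\frac{1+a+br}{(1+r)^2}.
\]
Then $\EE Q=p$ and $Q\le(1+r)^2$. Also
\[
\lambda^2(1+r)^2-2a\lambda=\frac{b^2+2br+b^2r^2}{(1+r)^2}\ge b^2 .
\]
Apply Lemma~\ref{lem:point} to $X/T$ and take expectations. The hypothesis gives $\EE[\lambda Q]\ge a$. Since $\lambda\le1+a$,
\begin{equation}\label{eq:budget}
0\le\EE[(1+a-\lambda)Q]\le(1+a)p-a=(1-p)(\kappa-a).
\end{equation}
In particular $a\le\kappa<1$, so $b>0$.

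Let $v=(u-ae)/b$, a unit vector orthogonal to $e$, and let $\Delta=\|X-u\|-\ip{u-X}v\ge0$. Then $\EE\|X-u\|=b+\EE\Delta$. Moreover,
\begin{equation}\label{eq:Delta}
\Delta\ge\ip{u-X}{u-v}\ge(1-b)-Tr\sqrt{2(1-b)}\ge(1-b)\big(1-4(1+\kappa)r\big).
\end{equation}
The last step uses $T\le2a(1+\kappa)$ and $a\sqrt{2(1-b)}=(1-b)\sqrt{2(1+b)}\le2(1-b)$.

Put $H=\frac{1+\kappa}{1+a}\cdot\frac{1+b}{ab}$. We claim that, pointwise,
\begin{equation}\label{eq:claim}
\Delta\ge(1-b)\,Q\,[1-H(1+a-\lambda)].
\end{equation}
Since $b\ge b^2$ and $2ab\le1$,
\[
(1+b)(2+2a-b)\ge2+2a+2ab\ge ab(6+4a).
\]
Together with $\kappa\ge a$, this gives $H(2+2a-b)\ge4(1+\kappa)+2$. Clearly $H(1+a)\ge1$. If the bracket in \eqref{eq:claim} is not positive, the claim follows from $\Delta\ge0$. Otherwise $Q\le(1+r)^2$ gives
\[
Q\,[1-H(1+a-\lambda)]\le1-\big(H(2+2a-b)-2\big)r-\big(H(1+a)-1\big)r^2\le1-4(1+\kappa)r,
\]
and the claim follows from \eqref{eq:Delta}.

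Finally, let $b_0=\sqrt{1-\kappa^2}\le b$. Since $(\kappa+a)(1+a)-2a(1+\kappa)=(\kappa-a)(1-a)\ge0$,
\[
(1-b)H(\kappa-a)=\frac{(1+\kappa)a}{(1+a)b}(\kappa-a)\le\frac{\kappa^2-a^2}{2b}=\frac{b^2-b_0^2}{2b}\le b-b_0 .
\]
Take expectations in \eqref{eq:claim} and use \eqref{eq:budget}. We obtain
\[
\EE\|X-u\|\ge b+(1-b)p-(1-p)(b-b_0)=p+(1-p)b_0=\Gamma(\kappa),
\]
as required. \qed

\end{document}
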